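# Shallow Convolutional ReLU Networks Converge up to the Representability Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent on depth 2 ReLU networks in which $S$ filters of dimension $n$ are applied to $P$ patches of the input and then pooled. The loss is quadratic, the data and the initialization are random, and the $m$ labels are chosen by an adversary who sees both. We prove convergence to zero loss whenever $m$ is smaller, by a polylogarithmic factor, than both the number of weights $nS$ and the number of hidden units $PS$.

For $P\geq n$ this is optimal up to logarithms, since beyond it almost no label vector can be represented. For $P=1$, the fully connected case, it removes the restriction $m\ll nS^{1/4}$ from a theorem of Razborov. The proof determines, up to logarithms, the radius of the largest ball around the initialization on which the tangent kernel is non-degenerate. Its main tool is a dimension-free entropy bound for polynomial maps.

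## 1 Introduction

A network with about $nS$ weights cannot fit many more than $nS$ arbitrary real labels. How close to this *representability barrier* does gradient descent get? Experiments say that it gets very close [OS20, Raz22]. The published theorems for ReLU networks with an ordinary random initialization and $m\geq n$ stop at about one example per neuron, a factor of $n$ short.

The usual proofs show that the neural tangent kernel (NTK) matrix stays close to its initial value. This is hard to sustain near the barrier. The largest eigenvalue of the matrix exceeds the smallest by a factor of order at least $m/n$, so even a small relative perturbation may swamp the bottom of the spectrum.

We bound the smallest eigenvalue without comparing the two matrices. It turns out that, up to logarithms, the cheapest way to make the kernel degenerate is the obvious one: switch off all hidden units on a single example. Weight sharing makes this expensive, and with enough of it gradient descent converges all the way to the barrier.

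### 1.1 Set-up

We use the benchmark of [Raz22] with one additional parameter.

- $n$ is the dimension of a patch.
- $P$ is the number of patches in an example.
- $S$ is the number of filters, which we also call neurons.
- $m$ is the number of examples.

Patches are uniform on the unit sphere and may overlap. The filters are initialized as standard Gaussians, and the output weights as Rademacher or Gaussian variables. The two layers are trained at rates $\eta_w>0$ and $\eta_z\geq0$. Throughout the paper,
$$n,S\geq\tilde\omega(1),\qquad n\leq m\leq n^{O(1)},\qquad P\leq n^{O(1)}. \tag{1}$$
Tildes hide powers of $\log(nS)$; see Section 2.1.

### 1.2 Previous work

For $P=1$ the NTK matrix *at initialization* is non-degenerate almost up to the barrier [MZ22]. Convergence was proved for $m\leq\tilde o(S^{1/6})$ in [DZPS19] and for $m\leq\tilde o(n^{3/4}S^{1/4})$ in [OS20]. Razborov [Raz22] reached
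$$m\leq\min\big(\tilde o(S),\ \tilde o(nS^{1/4})\big) \tag{2}$$
for $\eta_z/\eta_w\leq\tilde o(S/m)$, and $m\leq\tilde o(S)$ when the second layer is trained much faster than the first. Among the problems he raised are relaxing the condition $m\ll S$ and treating convolutional networks.

For convolutional networks, the convergence theorems of [ALS19, DLL+19] require the number of filters to be a superlinear polynomial in $m$. Nguyen and Hein [NH18] showed that the number of *hidden units* is the relevant measure of width for certain properties of the loss landscape. They do not analyze gradient descent.

### 1.3 Our contributions

**Theorem 1.1 (informal).** *Assume that*
$$m\leq\tilde o\big(S\cdot\min(n,P)\big), \tag{3}$$
*that $\eta_z/\eta_w\leq\tilde o(S/m)$, and that $\eta_w$ is at most a suitable inverse polynomial. Then with high probability gradient descent converges to zero loss, simultaneously for all label vectors of the natural scale.*

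When $P\geq n$, condition (3) reads $m\leq\tilde o(nS)$. As far as we know, this is the first theorem that takes plain gradient descent on a ReLU architecture to the barrier, with adversarial labels and independent initial weights of standard scale. When $P=1$, it removes the second term from (2). In between, the guarantee grows linearly with the amount of weight sharing.

We do not settle the fully connected case in the range $S\ll m\ll nS$. There we prove only that all but $\tilde O(m/S)$ eigenvalues of the NTK matrix remain large on the relevant ball (Remark 2.8). Our learning rate is also smaller than the one in [Raz22].

The proof splits the gradient with respect to one filter into a polynomial part and a rough part. The polynomial part may be huge, and the task is to rule out that the two cancel. There are three ingredients.

- **Polynomials take few values.** On a ball of radius $R$ around a Gaussian point, the values of norm at most 1 of a degree $d$ polynomial map have metric entropy about $(dR/t)^2$ at scale $t$. The bound depends neither on the dimension nor on the size of the coefficients (Appendix B).
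- **The rough part is continuous.** On average it has a Hölder modulus, uniformly over all error vectors (Appendix C).
- **The rough part takes many values.** The kink of the ReLU gives it more entropy than any polynomial of low degree has, so the two parts cannot cancel near most points (Appendix D).

### 1.4 Related research

**Other routes to the barrier.** A nearly optimal number of parameters suffices for smooth activations with a paired and rescaled initialization [BAM22], in the spirit of lazy training [COB19]. It also suffices for memorizing random signs in one gradient step with a suitable activation [Dan20]. Very narrow ReLU networks converge when $m$ is at most about $\sqrt n$ [DBP25].

**Leaving the neighborhood of the initialization.** The paper [TGH+26] controls the smallest NTK eigenvalue by a change of measure. It concerns Langevin dynamics, smooth activations and widths larger than $m$.

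**Tools.** Our entropy bound rests on the tube estimates of Bürgisser, Cucker and Lotz [BCL08]. It is related to Kane's dimension-free bound on Gaussian surface area [Kan11] and to dimension-dependent covering bounds for polynomial images [ZK23]. Appendix C uses the sampling method of Maurey in the form familiar from margin bounds [SFBL98]. From [Raz22] we take the organization around quasirandom properties and the idea of using isoperimetry to pay for a union bound over error vectors.

## 2 Preliminaries and the main result

### 2.1 Notation

Let $L=\log(nS)$ and $N=mP$. The symbols $\tilde O,\tilde\Omega$ hide powers of $L$. We write $a\leq\tilde o(b)$, or $b\geq\tilde\omega(a)$, if $aL^C/b\to0$ for every fixed $C$. A quantity is *negligible* if its absolute value is at most $(nS)^{-\omega(1)}$. An event holds *with high probability* (w.h.p.) if its complement has negligible probability.

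The letters $c,C$ denote positive absolute constants. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A *Gaussian point* is a standard Gaussian vector.

### 2.2 Useful facts

**Fact 2.1 (Gaussian concentration).** A 1-Lipschitz function of a Gaussian point exceeds its median by $t$ with probability at most $e^{-t^2/2}$. In particular, if a set has Gaussian measure at least $e^{-T}$, $T\geq1$, then its $O(\sqrt T)$-neighborhood has measure at least $1-e^{-T}$.

**Fact 2.2 (Vapnik–Chervonenkis; see [BBL05, Theorem 5.1]).** Suppose a family of sets cuts at most $\Pi$ subsets out of any $2N$ points. Draw at most $N$ i.i.d. points. With probability at least $1-4e^{-t}$, every set in the family of measure at most $1/N$ contains $O(1+\log\Pi+t)$ of them.

**Fact 2.3 ([War68, PR93]).** Any $i$ real polynomials of degree at most $d$ in $v$ variables realize at most $(Cdi)^v$ sign patterns.

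**Fact 2.4 ([BCL08]).** Let $\mathcal O_i$ be the volume of the unit sphere $\mathbb S^i$. Let $V\subset\mathbb S^T$ be the zero set of a homogeneous polynomial of degree $d$, where $0$ is a regular value of its restriction to the sphere. Let $K_i$ be the $i$th elementary symmetric function of the principal curvatures of $V$.

(a) For a connected component $U$ of $V$ and $\alpha\leq\pi/2$, the points at angle less than $\alpha$ from $U$ have volume at most $2\sum_{i<T}\alpha^{i+1}\int_U|K_i|$.

(b) We have $\int_V|K_{T-1}|\leq d^T\mathcal O_{T-1}$, and for $i<T-1$,
$$\int_V|K_i|\leq d^{i+1}(T-i-1)\binom{T-1}{i}\frac{\mathcal O_{T-1}\mathcal O_T}{\mathcal O_{i+1}\mathcal O_{T-i-2}}.$$

Part (a) follows from Proposition 3.1 of [BCL08], and the first bound in (b) is their Lemma 3.3. The second bound is their kinematic formula (Theorem 2.7), applied to the sets $\{K_i>0\}$ and $\{K_i<0\}$, followed by Lemma 3.3 on each section.

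### 2.3 The model

Example $j\in[m]$ consists of patches $x_{j1},\dots,x_{jP}\in\mathbb R^n$. We often use a single index $a=(j,p)\in[N]$. Let $X$ be the $n\times N$ matrix of all patches, and $X^J$ its submatrix with columns in $J$.

Let $\sigma(h)=\max(h,0)$ and $\sigma'(h)=\mathbf 1(h>0)$. A filter $w\in\mathbb R^n$ produces the feature vector $F(w)\in\mathbb R^m$ with
$$F(w)_j=P^{-1/2}\sum_{p}\sigma(\langle w,x_{jp}\rangle).$$
A network is a matrix $W$ with rows $w_1,\dots,w_S$ together with a vector $z\in\mathbb R^S$. Its output, error and loss are
$$f=\sum_\nu z_\nu F(w_\nu),\qquad e=f-y,\qquad \ell=\tfrac12\|e\|^2.$$
For $e\in\mathbb R^m$ let
$$G_e(w)=P^{-1/2}\sum_{j,p}e_j\,\sigma'(\langle w,x_{jp}\rangle)\,x_{jp}.$$
Note that $\langle G_e(w),w\rangle=\langle F(w),e\rangle$. A step of *gradient descent* is the simultaneous update
$$w_\nu\leftarrow w_\nu-\eta_w z_\nu G_e(w_\nu),\qquad z_\nu\leftarrow z_\nu-\eta_z\langle F(w_\nu),e\rangle.$$
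The NTK matrix $H$ of the first layer is defined by $e^\top He=\sum_\nu z_\nu^2\|G_e(w_\nu)\|^2$.

### 2.4 Data, initialization and the main result

The examples are independent, and every patch is uniform on the unit sphere. Within an example we assume two things.

- The positions $[P]$ split into $\tilde O(1)$ *classes*, and the patches in one class are independent.
- W.h.p. distinct patches have inner product $\tilde O(n^{-1/2})$ in absolute value.

This covers independent patches. It also covers a convolution of any stride, with a window of $\tilde O(1)$ pixels and normalized patches, over a multichannel image with i.i.d. Gaussian entries. In that case the classes come from coloring the overlap graph, and the inner products are bounded by the Hanson–Wright inequality.

The entries of $W_0$ are standard Gaussian. Those of $z_0$ are Rademacher or standard Gaussian. All of them are independent of each other and of the data. The initial outputs then fluctuate from example to example by about $\sqrt S$, so the natural scale of the label vector is $\sqrt{mS}$.

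**Theorem 2.5.** *Assume (1), (3), $\eta_z/\eta_w\leq\tilde o(S/m)$ and $0<\eta_w\leq(NS)^{-8}$. Then w.h.p. the following holds for every $y\in\mathbb R^m$ with $\|y\|\leq\tilde O(\sqrt{mS})$. Gradient descent converges to a network with zero loss, and for all $t$,*
$$\|e_t\|\leq4\|e_0\|\exp\big(-\tilde\Omega(\eta_wSt)\big),\qquad\|W_t-W_0\|_F\leq\tilde O(\sqrt m).$$

The heart of the proof is the following static statement.

**Theorem 2.6.** *Assume (1). There is $\delta\geq\tilde\Omega(1)$ with the following property. Let $1\leq k\leq n$ and $m\leq\delta^2kS$. Then w.h.p., whenever*
$$\|W-W_0\|_F\leq\delta\sqrt{kS},\qquad\|z-z_0\|\leq\delta\sqrt S,\qquad\|e\|_\infty^2\leq\frac Pk\|e\|^2,$$
*at least $\delta S$ neurons satisfy $|z_\nu|\geq\frac14$, $\|w_\nu\|\geq\frac14\sqrt n$ and $\|G_e(w_\nu)\|\geq\delta\|e\|$.*

*For $k=\min(n,P)$ the condition on $e$ is void, so $\lambda_{\min}(H)\geq\delta^3S/16$ throughout this region.*

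**Remark 2.7 (optimality).** The output is a locally Lipschitz function of $(n+1)S$ parameters. For larger $m$ the representable label vectors therefore have measure zero, and Theorem 2.5 is tight up to logarithms when $P\geq n$.

The radius $\sqrt{S\min(n,P)}$ in Theorem 2.6 is tight up to logarithms for every $P$. Indeed, project every filter onto the orthogonal complement of the patches of the first example. This moves $W_0$ by $O(\sqrt{S\min(n,P)})$ and makes the first row of $H$ vanish.

**Remark 2.8 (the fully connected case).** A $d$-dimensional subspace of $\mathbb R^m$ contains a nonzero $e$ with $\|e\|^2\geq d\|e\|_\infty^2$: take a vertex of its intersection with the cube $[-1,1]^m$. So in Theorem 2.6 fewer than $k/P$ eigenvalues of $H$ lie below $\delta^3S/16$. For $P=1$ and $S\leq m\leq\tilde o(nS)$, only $\tilde O(m/S)$ eigenvalues can be small within distance $\tilde O(\sqrt m)$ of $W_0$.

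## 3 Proof of the main result

### 3.1 Quasirandom properties

The following properties hold w.h.p. They are verified in Appendix A.

#### 3.1.1 Properties of data

**Almost orthogonality.** For all $a\neq b$,
$$|\langle x_a,x_b\rangle|\leq\tilde O(n^{-1/2}). \tag{4}$$

**Norms of submatrices.** For all $J\subseteq[N]$,
$$\|X^J\|^2\leq\tilde O(1+|J|/n). \tag{5}$$

**Small sets are well conditioned.** If the positions of all patches in $J$ belong to one class and $|J|\leq n/L^2$, then
$$\tfrac12I\preceq(X^J)^\top X^J\preceq2I. \tag{6}$$

**Thin slabs contain few patches.** For every unit vector $u$,
$$\big|\{a:|\langle u,x_a\rangle|\leq N^{-2}\}\big|\leq\tilde O(n). \tag{7}$$

**Centered features are Lipschitz.** The expectation of $F(w)$ over the data is $\kappa\sqrt{P/n}\,\|w\|\mathbf 1$, where $\kappa=\Theta(1)$ and $\mathbf 1$ is the all-ones vector. Let $F^\circ(w)$ be $F(w)$ minus this expectation. For all $w,w'$ of norm at most $nS$,
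$$\|F^\circ(w)-F^\circ(w')\|\leq\tilde O(\sqrt{m/n})\,\|w-w'\|+1/S. \tag{8}$$
By homogeneity this implies $\|F^\circ(w)\|\leq\tilde O(\sqrt{m/n})\|w\|$ for every $w$.

#### 3.1.2 Properties of initialization

Write $w_\nu^0,z^0_\nu$ for the initial weights.

**Size of the weights.**
$$\tfrac12\sqrt n\leq\|w^0_\nu\|\leq2\sqrt n,\qquad|z_\nu^0|\leq L,\qquad\big|\{\nu:|z^0_\nu|\geq\tfrac12\}\big|\geq S/2. \tag{9}$$

**Size of the output.**
$$\|f_0\|\leq\tilde O(\sqrt{NS}),\qquad\Big\|\sum_\nu z_\nu^0F^\circ(w_\nu^0)\Big\|\leq\tilde O(\sqrt{mS}). \tag{10}$$

**Few units are near the kink.** For all $a\in[N]$ and $b\geq1/S$,
$$\big|\{\nu:|\langle w_\nu^0,x_a\rangle|\leq b\}\big|\leq\tilde O(bS). \tag{11}$$

#### 3.1.3 The NTK property

The last property is the conclusion of Theorem 2.6 for $k=\min(n,P)$. Its proof occupies Appendices B–D.

### 3.2 Deterministic part

Fix data and an initialization with all these properties. Let $k=\min(n,P)$, $\eta=\eta_w$ and $\beta=\eta_z/\eta_w$. Write $z=z_0+\sqrt\beta\,\zeta$. In the variables $\theta=(W,\zeta)$ our algorithm is gradient descent with the single rate $\eta$.

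We will choose large powers $\Lambda_1,\Lambda_2,\Lambda_3$ of $L$, in this order. Let $\mathcal B$ be the ball of radius $\Lambda_3\sqrt m$ around $\theta_0$. Within distance 1 of $\mathcal B$ we have
$$\|W-W_0\|_F\leq\tilde o(\sqrt{kS}),\qquad\|z-z_0\|\leq\tilde o(\sqrt S), \tag{12}$$
and the Jacobian of $f$ has norm at most $\|X\|(\|z\|+\sqrt\beta\|W\|_F)\leq NS$. By (10), $\|e_0\|\leq\tilde O(\sqrt{NS})\leq NS$.

A filter very close to the origin can change many activations in one step, so the loss need not decrease monotonically. The next lemma deals with this. Let $g(\theta)$ be the norm of the gradient after the blocks of all filters with $\|w_\nu\|<1$ are deleted.

**Lemma 3.1.** *Let $E=\|e_{t_0}\|\in(0,NS]$ and $\lambda\geq\tilde\Omega(S)$. Suppose that $\theta_t\in\mathcal B$ and $g(\theta_t)^2\geq\lambda E^2$ for all integers $t_0\leq t<t_1$. Then*
$$\|e_{t_1}\|\leq2E,\qquad\eta(t_1-t_0)\leq6/\lambda,\qquad\|\theta_{t_1}-\theta_{t_0}\|\leq O(E/\sqrt\lambda).$$

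*Proof.* By induction on $t_1$ we may assume $\|e_t\|\leq2E$ for $t_0\le t<t_1$. Put $\tau=E(NS)^{-4}$. Every step has length at most $2\eta NSE\leq\tau(NS)^{-2}$.

Extend $\theta_s$ to real $s$ by linear interpolation. Let $\hat\theta_s$ be obtained from $\theta_s$ by shrinking every filter:
$$w\mapsto\max(0,\,1-\tau/\|w\|)\,w.$$
The derivative $A$ of the map $\theta\mapsto\hat\theta$ is symmetric and block diagonal, with $0\preceq A\preceq I$. It is the identity on $\zeta$. It vanishes on filters of norm below $\tau$, and it is at least $\frac12I$ on filters of norm at least $2\tau$.

Let $t=\lfloor s\rfloor$, and let $v,\hat v$ be the gradients at $\theta_t$ and $\hat\theta_s$. For almost all $s$,
$$\frac d{ds}\ell(\hat\theta_s)=-\eta\langle A\hat v,v\rangle\leq-\frac\eta2\langle Av,v\rangle+\frac\eta2\langle A(\hat v-v),\hat v-v\rangle. \tag{13}$$
We claim that the last inner product is $\tilde o(S)E^2$.

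Since $\|\hat\theta_s-\theta_t\|\leq2\tau\sqrt S$, the changes in $e$, $z$ and $F$ contribute $o(E)$ to $\|\hat v-v\|$. It remains to account for the changes of activations, and only for filters whose norm at time $s$ exceeds $\tau$. Let $D_\nu$ be the set of patches on which such a filter changes its activation between times $t$ and $s$. By (7), $|D_\nu|\leq\tilde O(n)$. By (5), the squared contribution of these changes is at most
$$\tilde O(1)\sum_\nu z_\nu^2\sum_{(j,p)\in D_\nu}\frac{(e_t)_j^2}P\ \leq\ \tilde O(E^2)\Big(\|z-z_0\|^2+\frac1P\max_j\big|\{(\nu,p):(j,p)\in D_\nu\}\big|\Big).$$

Let $b=\max(1/S,(m/kS)^{1/3})$. If $a\in D_\nu$, then either $|\langle w_\nu^0,x_a\rangle|\leq2b$ or $|\langle w_\nu-w_\nu^0,x_a\rangle|\geq b$. By (11) and (5), for every $j$ the number of such pairs $(\nu,p)$ is at most
$$\tilde O\Big(bSP+\frac{m(1+P/n)}{b^2}\Big)\leq\tilde O(bSP)\leq\tilde o(SP).$$
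Together with (12), this proves the claim.

We have $\langle Av,v\rangle\geq\lambda E^2/2$, so (13) is at most $-\frac\eta4\langle Av,v\rangle$. The errors at $\hat\theta_s$ and $\theta_s$ differ by $o(E)$. Hence $\|e_{t_1}\|\leq2E$ and
$$\eta\int_{t_0}^{t_1}\langle Av,v\rangle\,ds\leq3E^2.$$
This gives the bound on $t_1-t_0$.

The speed of $\hat\theta_s$ is $\eta\|Av\|\leq\eta\langle Av,v\rangle^{1/2}$. By Cauchy–Schwarz, $\hat\theta$ moves by $O(E/\sqrt\lambda)$. Undoing the shrinking costs $2\tau\sqrt S$, which is smaller, because $\lambda\leq(NS)^2$ if $t_1>t_0$. ∎

Split the run into *epochs*. An epoch that starts with error norm $E>0$ ends at the first step at which the error norm is at most $E/2$. Call it *early* if $E\geq\Lambda_2\sqrt{mS}$, and *late* otherwise.

**Early epochs.** These remove the large constant that pooling adds to the initial output. Let $\mathcal B_1\subseteq\mathcal B$ be the ball of radius $r_1=\Lambda_1(\beta+1/n)^{-1/2}$ around $\theta_0$. On $\mathcal B_1$ we have $\|W-W_0\|_F\leq\Lambda_1\sqrt n$ and $\|z-z_0\|\leq\Lambda_1$.

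The error $e$ is a multiple of $\mathbf 1$ plus $\sum_\nu z_\nu F^\circ(w_\nu)-y$. By (8) and (10), the latter vector has norm $\tilde O(\Lambda_1\sqrt{mS})$ on $\mathcal B_1$. So if $\Lambda_2$ is large, every iterate of an early epoch that lies in $\mathcal B_1$ satisfies $|\langle e,\mathbf 1\rangle|\geq\frac12\sqrt m\|e\|$.

By (10), an early epoch can exist only if $\sqrt P\geq\Lambda_2/\tilde O(1)$. For large $\Lambda_2$ and every $w$ we therefore get
$$\|G_e(w)\|\,\|w\|\geq|\langle F(w),e\rangle|\geq\big(\tfrac\kappa2\sqrt P-\tilde O(1)\big)\sqrt{m/n}\,\|w\|\|e\|\geq c\sqrt{N/n}\,\|w\|\|e\|.$$
By (9) and (12), at least $S/4$ neurons have $|z_\nu|\geq\frac14$ and $\|w_\nu\|\geq\frac14\sqrt n$. Thus Lemma 3.1 applies with $\lambda=cNS(\beta+1/n)$ as long as the iterates stay in $\mathcal B_1$.

The values of $E$ decrease geometrically, so the total displacement is $O(\|e_0\|/\sqrt\lambda)$. This is less than $r_1$ for large $\Lambda_1$. By induction on the step, the iterates stay in $\mathcal B_1$ until the early epochs are over.

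**Late epochs.** As long as the iterates stay in $\mathcal B$, Theorem 2.6 and (12) let us apply Lemma 3.1 with $\lambda=\delta^3S/64$. The total displacement is at most $r_1+O(\Lambda_2\delta^{-3/2}\sqrt m)$, which is less than $\Lambda_3\sqrt m$ for large $\Lambda_3$. So the iterates never leave $\mathcal B$.

Every epoch lasts $\tilde O(1/(\eta S))$ steps, and the displacements are summable. Theorem 2.5 follows. ∎

## 4 Conclusion

With at least $n$ patches, gradient descent on a shallow ReLU network fits essentially as many labels as the network can represent. With fewer patches we have reached the number of hidden units. By Remark 2.7, an argument that needs a non-degenerate kernel on a whole ball of radius $\sqrt m$ cannot go further.

The main open range is therefore $PS\ll m\ll nS$, and in particular the fully connected case. Theorem 2.6 shows that within the ball the gradient can be small only when the error is concentrated on a few examples. What is missing is a way to show that the trajectory does not single out a few examples and switch them off. This may require assumptions on the labels.

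It would also be interesting to allow a fast second layer, realistic learning rates, and greater depth.

## A Easy quasirandom properties

Multiply every patch by an independent copy of $\|g\|/\sqrt n$, where $g$ is a Gaussian point in $\mathbb R^n$. W.h.p. all these factors are $1+o(1)$. Within one class, the resulting *rescaled patches* are i.i.d. $\mathcal N(0,I/n)$. We will need (4)–(6) for both the original and the rescaled patches. For (5), (7) and (8) it suffices to treat one class at a time.

**(4)** Within an example this is an assumption. Patches of different examples are independent, and their inner product has sub-Gaussian norm $O(n^{-1/2})$.

**(5), (6)** For a fixed set of $i$ rescaled patches in one class, the singular values lie within $O((\sqrt i+t)/\sqrt n)$ of 1 with probability at least $1-2e^{-t^2}$ [Ver18, Theorem 4.6.1]. There are at most $N^i$ such sets. Take $t=L\sqrt i$ for (5) and $t=c\sqrt n$ for (6).

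**(7)** Each slab has measure $O(\sqrt n/N^2)\leq1/N$. Apply Facts 2.3 and 2.2.

**(8)** For fixed $w,w'$, the $m$ coordinates of $F^\circ(w)-F^\circ(w')$ are independent and centered, with sub-Gaussian norm $\tilde O(\|w-w'\|/\sqrt n)$. The squared norm of this vector is therefore $\tilde O((m+t)/n)\|w-w'\|^2$ with probability at least $1-e^{-t}$. Take $t=\tilde O(n)$ and a union bound over pairs from a $1/(NS)$-net of the ball. The bound extends to the whole ball because $F^\circ$ is $O(\sqrt N)$-Lipschitz.

**(9), (11)** These follow from standard tail bounds. In (11) it suffices to consider powers of two $b\leq1$.

**(10)** For fixed vectors $v_\nu\in\mathbb R^m$, Hoeffding's inequality in each coordinate gives $\|\sum_\nu z^0_\nu v_\nu\|\leq L(\sum_\nu\|v_\nu\|^2)^{1/2}$ w.h.p. Now use $\|F(w)\|\leq\|X\|\|w\|$ together with (5), (8) and (9).

## B Polynomials take few values near a Gaussian point

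The constants in this section do not depend on any dimension. Balls $B(g,R)$ are open.

**Lemma B.1.** *Let $p$ be a real polynomial of degree at most $d$, let $d,R\geq1$, and let $g$ be a Gaussian point. The expected number of connected components of $\{p<0\}$ that meet $B(g,R)$ is at most $\exp(Cd^2R^2)$.*

*Proof.* First let $V\subset\mathbb S^T$ be as in Fact 2.4. We have $\mathcal O_l/\mathcal O_{l-1}=\Theta(l^{-1/2})$. Hence for $j=i+1<T$,
$$\frac1{\mathcal O_T}\int_V|K_i|\leq(Cd)^j\,j\binom{T-1}j\Big(\frac{j!\,(T-1-j)!}{(T-1)!}\Big)^{1/2}\leq\frac{(C'd\sqrt T)^j}{\sqrt{j!}}.$$
The last bound also holds for $j=T$. Sum Fact 2.4(a) over the components of $V$. The expected number of components at angle less than $2R/\sqrt T$ from a uniform point is then at most
$$2\sum_{j\geq1}\frac{(2C'dR)^j}{\sqrt{j!}}\leq\exp(C''d^2R^2). \tag{14}$$

Now let $p\neq0$ be a polynomial on $\mathbb R^v$, and let $A_1,A_2,\dots$ be the finitely many components of $\{p<0\}$. Put
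$$p^*(w)=p(w)^2p(-w)^2,\qquad A_i^\varepsilon=A_i\cap\{p^*>\varepsilon\}.$$
As $\varepsilon\downarrow0$, the set $A_i^\varepsilon$ increases to a dense subset of $A_i$. By monotone convergence it suffices to count the sets $A_i^\varepsilon$ that meet the ball.

Let $\pi:\mathbb S^T\to\mathbb R^v$ be $\sqrt T$ times the projection onto the first $v$ coordinates. Choose $\varepsilon$ to be a regular value of $p^*\circ\pi$ for all large $T$. Since $p^*$ is even, $V=\{p^*\circ\pi=\varepsilon\}$ is the zero set on the sphere of a homogeneous polynomial of degree $4d$.

Suppose a spherical cap meets $\pi^{-1}(A_i^\varepsilon)$ for at least two values of $i$. The cap is connected and $p^*$ vanishes on the boundary of $A_i$, so the cap meets $V\cap\pi^{-1}(A_i)$ for each such $i$. These points lie in different components of $V$, because $p\circ\pi$ does not vanish on $V$.

Let $x\in\mathbb S^T$ be uniform and let $T\to\infty$. Then $\pi(x)$ tends to a Gaussian point in total variation. With probability tending to 1, the image of the cap of angle $2R/\sqrt T$ around $x$ contains $B(\pi(x),R)$. The required expectation is therefore at most 1 plus the bound (14) for degree $4d$. ∎

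**Lemma B.2.** *Let $Q$ be a polynomial map of degree at most $d$ between Euclidean spaces. Let $d,R\geq1$, let $0<t\leq1$, and let $M\geq C(dR/t)^2$ be an integer. With probability at least $1-e^{-M}$ over a Gaussian point $g$, the set*
$$\{Q(w):\ w\in B(g,R),\ \|Q(w)\|\leq1\}$$
*can be covered by $(CM)^M$ balls of radius $t$.*

*Proof.* We build a random polynomial that turns many separated values into many connected components.

Let $K=\lceil C_1/t\rceil$ and let $T_K$ be the Chebyshev polynomial of degree $K$. The set $\{|T_K|<1\}$ consists of $K$ disjoint intervals in $(-1,1)$. Its subset $I=\{|T_K|<M^{-1/2}\}$ meets each of them in an interval of length $O(1/(K\sqrt M))$, and has total length $\Theta(1/\sqrt M)$. These facts follow from $T_K(\cos\phi)=\cos K\phi$.

For $l\in[M]$ let $a_l(v)=\langle u_l,v\rangle+b_l$, with independent standard Gaussian $u_l$ and $b_l$. Put
$$p(w)=\sum_{l=1}^MT_K\big(a_l(Q(w))\big)^2-1.$$
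On a component of $\{p<0\}$, every $a_l(Q(w))$ stays in one of the $K$ intervals. Call the sequence of these intervals the *type* of the component.

Suppose the conclusion fails for $g$. Then there are $D\geq(CM)^M$ points $w_i\in B(g,R)$ whose values $v_i=Q(w_i)$ have norm at most 1 and pairwise distances at least $t$. Call $i$ *selected* if $a_l(v_i)\in I$ for all $l$. In that case $p(w_i)<0$. Each $a_l(v_i)$ is a centered Gaussian with variance in $[1,2]$, so $i$ is selected with probability at least $(c/\sqrt M)^M$.

If $i\neq i'$ are both selected and have the same type, then for every $l$,
$$|\langle u_l,v_i-v_{i'}\rangle|\leq O(1/(K\sqrt M))\qquad\text{and}\qquad a_l(v_i)\in I.$$
The first event has probability $O(1/(Kt\sqrt M))$. Given $u_l$, the second has probability $O(1/\sqrt M)$.

Apply Cauchy–Schwarz to the numbers of selected indices of each type. The expected number of types that occur is at least
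$$\frac{D^2(c^2/M)^M}{D+D^2\big(C_2/(KtM)\big)^M}\geq e^{2M},$$
provided $C_1$ and $C$ are large enough.

On the other hand, $p$ has degree at most $2Kd$. By Lemma B.1, for every choice of $p$ the expectation over $g$ of the number of components meeting $B(g,R)$ is at most $e^M$. Hence the conclusion fails with probability at most $e^{-M}$. ∎

## C The rough part of the gradient

In this section and the next, $x_a$ denotes the rescaled patches from Appendix A.

### C.1 Splitting the activation

Let $\chi$ be the Taylor polynomial of degree $\lceil10L^2\rceil$ of the function
$$h\mapsto\frac12+\frac1\pi\int_0^L\frac{\sin\alpha h}{\alpha}\,d\alpha.$$
For $j\ge1$, the $j$th derivative of this function is bounded by $L^j/\pi$. So on $[-L,L]$ the Taylor error is at most $e^{-L^2}$, and $|\chi'|\leq L$. Define
$$\psi(h)=(\sigma'(h)-\chi(h))\,\mathbf 1(|h|\leq L),$$
and let $\mathrm d(h)$ be the distance from $h$ to $\{-L,0,L\}$. Then $|\psi|\leq2$, and
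$$|\psi(h)-\psi(h')|\leq L|h-h'|+4\cdot\mathbf 1\big(\mathrm d(h)\leq|h-h'|\big), \tag{15}$$
$$\psi(h)-\psi(h')\geq\tfrac12\qquad\text{if }-\tfrac1{4L}\leq h'<0<h\leq\tfrac1{4L}. \tag{16}$$

Gaussian smoothing annihilates $\psi$. More precisely, for a standard Gaussian variable $g$,
$$\mathbf E[g^i\psi(b+sg)]\ \text{ is negligible whenever }|b|\leq L/2,\ s\in[\tfrac12,2],\ i\in\{0,1,2\}. \tag{17}$$
Indeed, up to a negligible error we may replace $\psi(h)$ by $\frac1\pi\int_L^\infty\frac{\sin\alpha h}\alpha\,d\alpha$. It remains to note that $|\mathbf E[g^i\sin\alpha(b+sg)]|\leq(1+\alpha^2s^2)e^{-\alpha^2s^2/2}$.

We mostly use (17) in the following form.

**Decoupling.** *Let $h$ be a centered Gaussian variable of variance $O(1)$. Suppose that, given a $\sigma$-algebra $\mathcal F$, it is Gaussian with a fixed standard deviation in $[\frac12,2]$. Then $\mathbf E[\psi(h)Y]$ is negligible for every $\mathcal F$-measurable $Y$ with $|Y|\leq O(1)$.*

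For $\xi\in\mathbb R^N$ let
$$\Phi_\xi(w)=\sum_a\xi_a\sigma'(\langle w,x_a\rangle)x_a,\qquad\Psi_\xi(w)=\sum_a\xi_a\psi(\langle w,x_a\rangle)x_a.$$
We write $\xi_J$ for the restriction of $\xi$ to $J$. By (4) and decoupling, the cross terms in $\mathbf E\|\Psi_\xi(w)\|^2$ are negligible for a Gaussian point $w$. Thus
$$\mathbf E\|\Psi_\xi(w)\|^2\leq O(\|\xi\|^2). \tag{18}$$

### C.2 A uniform modulus of continuity

**Lemma C.1.** *W.h.p. over the data, the following holds for all $\xi\in\mathbb R^N$ and $\rho\in[1/n,1/16]$, where $w$ is a Gaussian point:*
$$\mathbf E_w\sup_{\|w'-w\|\leq\rho\sqrt n}\|\Psi_\xi(w)-\Psi_\xi(w')\|\leq\tilde O\big(\sqrt\rho\,\|\xi\|+\sqrt n\,\|\xi\|_\infty\big).$$

*Proof.* We may assume that there is only one class and that $\rho$ is a power of two. Choose measurably $w'=w'(w)$ and a unit vector $u=u(w)$ that nearly attain the supremum and the norm. Reset $u=0$ when $\|w\|/\sqrt n\notin[0.9,1.1]$; this has a negligible effect. Put
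$$\phi_w(x)=\big(\psi(\langle w,x\rangle)-\psi(\langle w',x\rangle)\big)\langle u,x\rangle,\qquad\phi=\mathbf E_w\phi_w.$$
We have to bound $\sum_a\xi_a\phi(x_a)$. For $s\leq N$, let $\hat\phi$ be the average of $s$ independent samples $\phi_w$. The choices of $w'$ and $u$ depend on the data, so each step below is uniform over them.

*Step 1: $\phi$ is negligible at a fresh patch $x\sim\mathcal N(0,I/n)$.* We have $\mathbf E_x\phi(x)^2=\mathbf E_{w_1,w_2}\mathbf E_x[\phi_{w_1}(x)\phi_{w_2}(x)]$. The inner expectation is a signed sum of four terms
$$\mathbf E_x\big[\psi(\langle v_1,x\rangle)\psi(\langle v_2,x\rangle)\langle u_1,x\rangle\langle u_2,x\rangle\big],\qquad v_i\in\{w_i,w_i'\}.$$
W.h.p. $|\langle w_1,w_2\rangle|\leq n/100$. In that case the part of $v_1$ orthogonal to $v_2$ has norm between $\frac12\sqrt n$ and $2\sqrt n$. Integrate first over the coordinate of $x$ in this direction. The second factor is constant and the last two form a quadratic polynomial, so by (17) the term is negligible.

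*Step 2: $\hat\phi$ is small at a fresh patch.* W.h.p. over $(x,w)$ we have $\|x\|\in[\frac12,2]$, $|\langle u,x\rangle|\leq L/\sqrt n$ and $|\langle w-w',x\rangle|\leq L\rho$. Set $\phi_w(x)$ to zero outside this event.

The truncated variable is bounded by $\tilde O(n^{-1/2})$. By (15), its second moment over $w$ is $\tilde O(\rho/n)$ for every $x$. By Step 1, its mean is negligible for all but a negligible set of $x$. Bernstein's inequality gives, w.h.p. over $x$ and the samples,
$$|\hat\phi(x)|\leq\tilde O\Big(\sqrt{\frac\rho{ns}}+\frac1{s\sqrt n}\Big). \tag{19}$$
So with probability $1-o(1)$ over the samples, (19) fails on a set of $x$ of measure at most $1/N$.

*Step 3: (19) fails on few actual patches.* Consider all sets of the form $\{x:|\hat\phi(x)|>\tau\}$, with arbitrary values of the $3sn+1$ parameters. Fix $2N$ points. The positions of all preactivations relative to $-L,0,L$ are determined by $O(sN)$ linear inequalities in the parameters. Once they are fixed, membership is decided by $O(N)$ polynomial inequalities of degree $O(L^2)$.

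By Fact 2.3 these sets cut out $\exp(\tilde O(sn))$ subsets. By Fact 2.2, w.h.p. over the data and for all $s\leq N$, every such set of measure at most $1/N$ contains fewer than $\Lambda sn/2$ patches, where $\Lambda=\tilde O(1)$.

*Step 4: $\hat\phi$ approximates $\phi$ on the actual patches.* Let $J\subseteq[N]$. By (5), for a suitable $\Lambda'=\tilde O(1)$ fewer than $n$ patches have $|\langle w-w',x_a\rangle|>\Lambda'\rho$. Let $J'$ consist of these patches and of those $a\in J$ with $\mathrm d(\langle w,x_a\rangle)\leq\Lambda'\rho$. Then $\mathbf E|J'|\leq n+\tilde O(\rho|J|)$. By (15) and (5),
$$\mathbf E\sum_{a\in J}(\hat\phi(x_a)-\phi(x_a))^2\leq\frac1s\mathbf E\big[16\|X^{J'}\|^2+(L\Lambda'\rho)^2\|X^J\|^2\big]\leq\frac{\tilde O(1+\rho|J|/n)}s. \tag{20}$$

*Conclusion.* Let $\tau_1\geq\tau_2\geq\dots$ be the numbers $|\phi(x_a)|$ in decreasing order. For $i\geq\Lambda n$, let $J$ index the $i$ largest of them, and take $s=\lfloor i/(\Lambda n)\rfloor$.

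By Steps 2–4 there is a choice of samples for which (19) holds on more than half of $J$, and the sum in (20) is $\tilde O(n/i+\rho)$. At some $a\in J$, both $|\hat\phi(x_a)|$ and $|\hat\phi(x_a)-\phi(x_a)|$ are then $\tilde O(\sqrt{\rho/i}+\sqrt n/i)$. Therefore
$$\tau_i\leq\tilde O\big(\sqrt{\rho/i}+\sqrt n/i\big)\qquad(i\geq\Lambda n).$$
By (5) and Cauchy–Schwarz, the first $\Lambda n$ numbers $\tau_i$ sum to $\tilde O(\sqrt n)$. Since $\sum_{i\leq N}1/i=O(L)$, the lemma follows. ∎

Fix $1\leq k\leq n$. Call $\xi\in\mathbb R^N$ *flat* if $\|\xi\|=1$ and $\|\xi\|_\infty\leq2/\sqrt k$.

**Corollary C.2.** *For flat $\xi$ and $\epsilon\in[1/n,1/16]$,*
$$\mathbf E_w\sup_{\|w'-w\|\leq\epsilon\sqrt k}\|\Psi_\xi(w)-\Psi_\xi(w')\|\leq\tilde O(\epsilon^{1/8}).$$

*Proof.* Let $U=\{a:|\xi_a|>\epsilon^{1/8}/\sqrt n\}$. The coordinates outside $U$ are handled by Lemma C.1 with $\rho=\epsilon$. Since $|U|\leq n\epsilon^{-1/4}$, (5) gives $\|X^U\|^2\leq\tilde O(\epsilon^{-1/4})$.

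Let $\Delta_a=\psi(\langle w,x_a\rangle)-\psi(\langle w',x_a\rangle)$. By (15) and flatness,
$$\sum_{a\in U}\xi_a^2\Delta_a^2\leq16\sum_a\xi_a^2\,\mathbf 1\big(\mathrm d(\langle w,x_a\rangle)\leq\sqrt\epsilon\big)+\tilde O\Big(\frac{\|X^U\|^2\|w-w'\|^2}{k\epsilon}\Big).$$
The first term does not depend on $w'$ and has expectation $O(\sqrt\epsilon)$. The second is $\tilde O(\epsilon^{3/4})$. So the coordinates in $U$ contribute at most $\|X^U\|\cdot\tilde O(\epsilon^{1/4})=\tilde O(\epsilon^{1/8})$. ∎

## D NTK matrix far from the initialization

Fix data satisfying (4)–(6) and Lemma C.1. Let
$$\gamma=L^{-C_0},\qquad\mu=\gamma^{24},\qquad\epsilon=\mu^{100},$$
where $C_0$ is a large constant. Until the end of Section D.3, *the factors hidden in $\tilde O$ and $\tilde\Omega$ do not depend on $C_0$*. Any fixed positive power of $\gamma$ therefore outweighs them.

**Proposition D.1.** *Let $\xi$ be flat and let $Z=\{w:\|\Phi_\xi(w)\|\leq\epsilon\}$. A Gaussian point is at distance at least $\epsilon\sqrt k$ from $Z$ with probability at least $\epsilon$.*

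In Sections D.1–D.3 we assume that this fails for some flat $\xi$ and derive a contradiction. We write $\Phi=\Phi_\xi$ and $\Psi=\Psi_\xi$.

### D.1 The rough part would be predictable

For $\mathbf w=(w_1,\dots,w_q)\in(\mathbb R^n)^q$ put $\Psi(\mathbf w)=q^{-1/2}(\Psi(w_1),\dots,\Psi(w_q))$, and likewise for $\Phi$ and for restrictions of $\xi$. Several blocks will be needed because $k$ may be as small as 1.

**Claim D.2.** *Let $q\leq\lceil\mu^{-4}\rceil$, $\mu\leq t\leq1$, $1\leq A\leq n$ and $\max(1,\epsilon\sqrt{kq})\leq R\leq n$. Let $\mathbf w,\mathbf w'$ be possibly dependent Gaussian points in $(\mathbb R^n)^q$, with $\|\mathbf w-\mathbf w'\|<R$ w.h.p. Then there is a list $V(\mathbf w)$ of $\exp(\tilde O(A^2R^2/t^2))$ vectors such that*
$$\mathbf P\big[\operatorname{dist}(\Psi(\mathbf w'),V(\mathbf w))>t\big]\leq O(A^{-2})+\mu.$$

*Proof.* Use our assumption, Corollary C.2 and Markov's inequality. Except with probability $\tilde O(q\epsilon^{1/16})\leq\mu/2$, for every block $i$ we have $\max_a|\langle w_i',x_a\rangle|\leq L/2$, and there is $\hat w_i\in Z$ with
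$$\|\hat w_i-w_i'\|\leq\epsilon\sqrt k,\qquad\|\Psi(\hat w_i)-\Psi(w_i')\|\leq\epsilon^{1/16}.$$

Let $E_i=\{a:|\langle\hat w_i,x_a\rangle|>L\}$. Then $|E_i|\leq\epsilon^2k\|X^{E_i}\|^2$, so (5) gives $|E_i|\leq\tilde O(\epsilon^2k)$. By the definition of $\psi$,
$$\Phi(\hat w_i)-\Psi(\hat w_i)=\sum_{a\notin E_i}\xi_a\chi(\langle\hat w_i,x_a\rangle)x_a+\sum_{a\in E_i}\xi_a\sigma'(\langle\hat w_i,x_a\rangle)x_a.$$
Thus $\Phi(\hat{\mathbf w})-\Psi(\hat{\mathbf w})=Q(\hat{\mathbf w})$, where $Q$ is a polynomial map of degree $O(L^2)$. This map is determined by the sets $E_i$ and the signs on them, so it belongs to a fixed family of $\exp(\tilde O(R^2))$ maps.

Since $\|\Phi(\hat{\mathbf w})\|\leq\epsilon$, we have
$$\|Q(\hat{\mathbf w})+\Psi(\mathbf w')\|\leq2\epsilon^{1/16}\leq t/2.$$
W.h.p. $\hat{\mathbf w}\in B(\mathbf w,2R)$. By (18), $\|Q(\hat{\mathbf w})\|\leq2A$ except with probability $O(A^{-2})$.

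Apply Lemma B.2 to every map $Q/(2A)$ in the family, with radius $2R$ and scale $t/(4A)$. Take $M=\tilde O(A^2R^2/t^2)$ so large that the union bound over the family fails with negligible probability. Let $V(\mathbf w)$ consist of the centers of all the covering balls, multiplied by $-2A$. ∎

We now construct pairs $\mathbf w,\mathbf w'$ for which no such list exists. The construction depends on the mass of $\xi$ on the set
$$U=\{a:|\xi_a|>\gamma/\sqrt n\}.$$

### D.2 Case 1: $\|\xi_U\|\leq\gamma^2$

Here we take $q=1$ and perturb in a random direction. By (5), $\|X^U\|\leq\tilde O(1/\gamma)$, so $\|\Psi_{\xi_U}\|\leq\tilde O(\gamma)$ everywhere. Applying Lemma C.1 to the remaining coordinates gives
$$\mathbf E_w\sup_{\|w^*-w\|\leq\gamma^{5/4}\sqrt n}\|\Psi(w)-\Psi(w^*)\|\leq\tilde O(\gamma^{5/8}). \tag{21}$$

Let $w,g',g''$ be independent Gaussian points, and put
$$w'=\sqrt{1-\gamma^2}\,w+\gamma g',\qquad w''=\sqrt{1-\gamma^2}\,w+\gamma g''.$$
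Write $Y=\Psi(w')-\Psi(w'')=\sum_a\xi_a\Delta_ax_a$, where $\Delta_a=\psi(\langle w',x_a\rangle)-\psi(\langle w'',x_a\rangle)$.

*The vector $Y$ is often large.* Expand $\mathbf E\|Y\|^2$ and $\mathbf E\|Y\|^4$. A term in which some index occurs exactly once is negligible. To see this, condition on the projections of $w',w''$ onto the span of the other patches in the term, and use (4) and decoupling.

With probability $\Omega(\gamma)$ we have $-\gamma\leq\langle w'',x_a\rangle<0<\langle w',x_a\rangle\leq\gamma$. So (16) gives $\mathbf E\Delta_a^2\geq c\gamma$. By (15), w.h.p.
$$|\Delta_a|\leq\tilde O(\gamma)+4\cdot\mathbf 1\big(\mathrm d(\langle w',x_a\rangle)\leq\tilde O(\gamma)\big).$$
Two distinct preactivations have a bounded joint density. Hence $\mathbf E\Delta_a^2\Delta_b^2\leq\tilde O(\gamma^2)$ for $a\neq b$, and $\mathbf E\Delta_a^4\leq\tilde O(\gamma)$.

Since $\|\xi\|_\infty\leq\gamma$, we obtain $\mathbf E\|Y\|^2\geq c\gamma$ and $\mathbf E\|Y\|^4\leq\tilde O(\gamma^2)$. By the Paley–Zygmund inequality,
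$$\mathbf P\big[\|Y\|\geq c\sqrt\gamma\big]\geq p_0\qquad\text{for some }p_0\geq\tilde\Omega(1). \tag{22}$$

*The vector $Y$ is almost always small.* Apply Claim D.2 to $w,w'$ with $R=3\gamma\sqrt n$ and $t=\gamma^{5/8}$. Choose $A=\tilde O(1)$ so that the failure probability is at most $p_0/100$. The list has at most $e^T$ elements, where $T=\tilde O(\gamma^{3/4}n)$, and we may assume $T\geq L^2$.

For all $w$ outside a set of measure $p_0/50$, the conditional failure probability is at most $\frac12$. For such $w$, some element $v(w)$ of the list satisfies
$$\mathbf P_{g'}\big[\|\Psi(w')-v(w)\|\leq t\big]\geq e^{-T}/2.$$
By Fact 2.1, w.h.p. over $g'$ there is a point $w^*$ with
$$\|w^*-w'\|\leq O(\gamma\sqrt T)\leq\gamma^{5/4}\sqrt n,\qquad\|\Psi(w^*)-v(w)\|\leq t.$$

Apply (21) and Markov's inequality to the Gaussian point $w'$. We get $\|\Psi(w')-v(w)\|\leq\tilde O(\gamma^{5/8})$ except with probability $p_0/10$. The same holds for $w''$, with the same $v(w)$. So $\|Y\|\leq\tilde O(\gamma^{5/8})$ except with probability $p_0/5$. This contradicts (22).

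### D.3 Case 2: $\|\xi_U\|>\gamma^2$

Here we perturb by flipping those heavy patches that lie close to the kink.

Split $U$ into $\tilde O(1)$ parts according to the class and the dyadic range of $|\xi_a|$. One part has squared mass at least $\gamma^4/\tilde O(1)$. So there are $\alpha\in[\gamma/\sqrt n,\,2/\sqrt k]$ and a set $J$ in one class with $|\xi_a|\geq\alpha$ on $J$ and $|J|=\lceil\gamma^5/\alpha^2\rceil$. In particular,
$$\gamma^5k/4\leq|J|\leq2\gamma^3n,\qquad\alpha^2|J|\geq\gamma^5. \tag{23}$$
By (6), the matrix $\Sigma=(X^J)^\top X^J$ has spectrum in $[\frac12,2]$.

*The coupling.* Write a Gaussian point as $w=X^J\Sigma^{-1}h+w^\perp$. Here $h=(X^J)^\top w\sim\mathcal N(0,\Sigma)$, and $w^\perp$ is orthogonal to the patches in $J$ and independent of $h$. Generate $h$ by first drawing $\bar h\sim\mathcal N(0,\Sigma-\frac12I)$ and then adding independent $\mathcal N(0,\frac12)$ noise to each coordinate.

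Call $a\in J$ *free* if $|h_a|\leq\mu$. Let $\mathcal F$ record $\bar h$, $w^\perp$, all $|h_a|$, and the signs of the coordinates that are not free. Given $\mathcal F$, the free signs are independent with odds $\exp(4\bar h_a|h_a|)$. W.h.p. all these odds are $1+o(1)$. Obtain $h'$ and $w'$ by resampling the free signs from this conditional law. Then $w'$ is again a Gaussian point.

Do this independently in $q=\lceil\mu^{-4}\rceil$ blocks to get $\mathbf w,\mathbf w'$. Let $r$ be the total number of free coordinates and let $r_0=\mu q|J|$. The fractions of free coordinates in the blocks are i.i.d., lie in $[0,1]$ and have mean $\Theta(\mu)$. By the Chernoff bound, $r=\Theta(r_0)$ w.h.p. Therefore, w.h.p.,
$$\|\mathbf w-\mathbf w'\|<R:=C\mu\sqrt{r_0}.$$
By (23), this $R$ is admissible in Claim D.2.

*The other patches hardly notice.* Consider one block and $b\notin J$. By (4) and (23), $\|(X^J)^\top x_b\|^2\leq\tilde O(|J|/n)=o(1)$. We have
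$$\langle w-w',x_b\rangle=\langle h-h',\Sigma^{-1}(X^J)^\top x_b\rangle.$$
Given $\mathcal F$, the coordinates of $h-h'$ are independent and centered. Each has unconditional second moment $O(\mu^3)$. Hence $\mathbf E\langle w-w',x_b\rangle^2\leq\mu^3$.

Given $h$ and $h'$, the preactivation $\langle w,x_b\rangle$ is Gaussian with variance $1+o(1)$. So (15) yields
$$\mathbf E\big(\psi(\langle w,x_b\rangle)-\psi(\langle w',x_b\rangle)\big)^2\leq\tilde O(\mu^{3/2}).$$
The cross terms for distinct $b,b'\notin J$ are negligible, by decoupling given $h$, $h'$ and $\langle w^\perp,x_{b'}\rangle$. Writing $\Psi_{\rm in}$ and $\Psi_{\rm out}$ for the parts of $\Psi$ coming from $J$ and from its complement, we get
$$\mathbf E\|\Psi_{\rm out}(\mathbf w)-\Psi_{\rm out}(\mathbf w')\|^2\leq\tilde O(\mu^{3/2}). \tag{24}$$

*The free signs carry too much entropy.* Apply Claim D.2 with $t=\mu^{5/8}$ and a large constant $A$, and combine it with (24). With probability at least $\frac12$, the vector $\Psi_{\rm in}(\mathbf w')$ is within $2t$ of the list $V(\mathbf w)-\Psi_{\rm out}(\mathbf w)$. This list depends only on $\mathbf w$, and its size is
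$$\exp\big(\tilde O(\mu^{3/4}r_0)\big)=e^{o(r_0)}.$$

Now condition on $\mathcal F$ and $\mathbf w$. Suppose two choices of the free signs differ in at least $r/10$ places. By (16), (6) and (23), the corresponding values of $\Psi_{\rm in}$ are at distance at least
$$c\,\alpha\sqrt{r/q}\geq c'\gamma^{5/2}\mu^{1/2}>4\gamma^3\mu^{1/2}=4t.$$
So the sign vectors served by one element of the list lie in a Hamming ball of radius $r/10$. Such a ball has conditional probability $e^{-\Omega(r)}$. The whole list therefore succeeds with probability $o(1)$, a contradiction.

This completes the proof of Proposition D.1. ∎

### D.4 Proof of Theorem 2.6

Let $\delta=\epsilon^2$. Fix $z_0$ such that $\Gamma=\{\nu:|z^0_\nu|\geq\frac12\}$ has at least $S/2$ elements.

First fix a unit vector $e$ with $\|e\|_\infty^2\leq P/k$. Rescaling a patch does not change its activations, so $G_e=(1+o(1))\Phi_\xi$ for a flat $\xi$. Let $Z$ be the corresponding set from Proposition D.1. Let $\mathcal Z$ be the set of matrices $W$ in which fewer than $\epsilon S/8$ rows $\nu\in\Gamma$ lie outside $Z$.

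By Proposition D.1 and the Chernoff bound, with probability more than $\frac12$ at least $\epsilon S/4$ rows of $W_0$ in $\Gamma$ are at distance at least $\epsilon\sqrt k$ from $Z$. To reach $\mathcal Z$, at least $\epsilon S/8$ of them must move into $Z$. Thus the median of the Frobenius distance from $W_0$ to $\mathcal Z$ is at least $\sqrt{\epsilon^3kS/8}$. Fact 2.1 gives
$$\mathbf P\big[\operatorname{dist}(W_0,\mathcal Z)\leq\delta\sqrt{kS}\big]\leq\exp(-\epsilon^3kS/64).$$

The set of admissible unit vectors $e$ contains a $1/N$-net of size at most $(3N)^m$. Since $m\leq\epsilon^4kS$, the union bound over this net fails with negligible probability. The map $e\mapsto G_e(w)$ is $\sqrt N$-Lipschitz. So w.h.p., for all admissible unit $e$ and all $W$ with $\|W-W_0\|_F\leq\delta\sqrt{kS}$, at least $\epsilon S/8$ neurons $\nu\in\Gamma$ have $\|G_e(w_\nu)\|\geq\epsilon/4$.

Finally, by (9) and the bounds on $W-W_0$ and $z-z_0$, at most $32\delta^2S$ of these neurons have $|z_\nu|<\frac14$ or $\|w_\nu\|<\frac14\sqrt n$. At least $\delta S$ remain. ∎
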